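\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rk}{\operatorname{rk}}

\title{\textsc{GatherShuffle}:\\ Random Permutations in Expected Linear Time\\
with Only Sequential Writes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \textsc{GatherShuffle}, an algorithm that puts $n$ items in exactly
uniform random order in expected time $O(n)$, although it only ever writes by
appending to memory. The model is the word RAM, with unit-cost reads at
arbitrary addresses. The algorithm consists of an expected $O(\log n)$ fully
parallel passes, so it needs neither concurrent writes nor atomic operations.
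It is not in-place: it uses expected linear auxiliary space.

A second algorithm, \textsc{GatherSort}, sorts $n$ records with keys below $n$
(not stably) under the same restriction, with expected work $O(n)$ and an
expected $O(\log n\log^* n)$ passes. Hence $n$ writes to arbitrary cells of a new
array of length $n$ can be replaced by an expected $O(n)$ reads and sequential
writes. In particular, the output of the Fisher--Yates shuffle itself can be
computed in this way, from $\log_2 n!+O(n)$ random bits on average. The constants
are large, and the results are theoretical.
\end{abstract}

A shuffle sends every item to an unpredictable place, and its cost depends
on how this unpredictability shows up in memory accesses.

The Fisher--Yates shuffle~\cite{Durstenfeld} of an array $T$ runs through
$i=n-1,\dots,0$, draws $H_i$ uniformly from $\{0,\dots,i\}$, and exchanges $T[i]$
with $T[H_i]$. It takes linear time, but it writes all over the array. Such writes
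are slow on large inputs, and they collide when made in parallel. The
\textsc{MergeShuffle} algorithm of Bacher, Bodini, Hollender and
Lumbroso~\cite{BBHL}, like the older splitting method of Rao~\cite{Rao} and
Sandelius~\cite{Sandelius}, replaces most of these writes by left-to-right
sweeps. The price is $\Theta(n\log n)$ operations.

We show that this price is unnecessary when linear auxiliary space is available.
Unpredictable reads are enough, and no write needs to go anywhere but the next
free cell.

\paragraph{The gather model.}
A word has $\Theta(\log n)$ bits and holds an address or an item. The usual
arithmetic and bitwise operations take constant time, as does drawing up to a
word of unbiased random bits. We write $[n]=\{0,\dots,n-1\}$.

A \emph{pass} creates a new array. Each entry is computed in constant time from
its index, from $O(1)$ parameters of the pass, from fresh random bits, and from
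entries of \emph{earlier} arrays, read at any addresses. Arrays are never
modified. A \emph{gather program} is a sequence of passes, each chosen in constant
time from what has been computed so far. Its \emph{work} is the total length of
the arrays created, and its \emph{depth} is the number of passes.

A gather program of work $W$ and depth $D$ can be viewed in three ways.
\begin{itemize}
\item On one processor with $O(1)$ registers, it runs in time $O(W)$ and writes to
consecutive addresses. With a cache of two blocks of $B$ words, it makes $O(W)$
block reads but only $O(1+W/B)$ block writes.
\item On a concurrent-read, exclusive-write (CREW) PRAM with $p$ processors, it
runs in time $O(W/p+D)$. Each processor fills its own slice of each array, as in
the owner-write model of Dymond and Ruzzo~\cite{DR}.
\item It is a purely functional program whose only array operations are
indexing and tabulating a function.
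\end{itemize}
The model provides \emph{gathers}, $B[i]\gets A[y_i]$, and forbids
\emph{scatters}, $B[y_i]\gets A[i]$. This is a real restriction even for one
processor: it excludes Fisher--Yates, counting sort, and insertion into a hash
table.

All programs below are always correct. Expectations are over their own random
bits, and the bounds hold for every input.

\begin{theorem}\label{thm:shuffle}
A gather program can output $n$ given items in exactly uniform random order, with
expected work $O(n)$ and expected depth $O(\log n)$.
\end{theorem}

\begin{theorem}\label{thm:sort}
Fix $c\ge0$. A gather program can sort $n$ records with nonnegative integer keys
below $n\log_2^c n$, with expected work $O(n)$, expected depth
$O(\log n\log^*n)$, and $O(n)$ random bits on average. The sort need not be stable.
\end{theorem}

\begin{corollary}[Scatter reduces to gather]\label{cor:scatter}
Let $\oplus$ be an associative, commutative, constant-time operation with an
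identity. Given $n$ pairs $(y_i,v_i)$ with $y_i\in[n]$, a gather program can compute
the array $B[x]=\bigoplus_{i:\,y_i=x}v_i$, $x\in[n]$, within the bounds of
Theorem~\ref{thm:sort}.
\end{corollary}

\begin{theorem}\label{thm:fy}
A gather program can draw $H_0,\dots,H_{n-1}$ and compute the corresponding output
of the Fisher--Yates shuffle, with expected work $O(n)$, expected depth
$O(\log n\log\log n)$, and $\log_2n!+O(n)$ random bits on average.
\end{theorem}

Corollary~\ref{cor:scatter} covers histograms and the inversion of permutations.
Accumulation of this kind is usually supplied to functional languages as an extra
primitive~\cite{Wadler}. For commutative operations, the corollary derives it
from tabulation with constant expected overhead.

\paragraph{Prior work on parallel shuffles.}
Linear work and polylogarithmic time have long been attainable with concurrent
writes, both for random permutations~\cite{RR,Hagerup} and for sorting small
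integers~\cite{RR}. Shun et al.~\cite{Shun} and Blelloch et al.~\cite{BFGS}
parallelized Fisher--Yates itself, and there are now in-place
versions~\cite{HM,GS}. These algorithms rely on concurrent writes or atomic
operations.

With exclusive writes, Czumaj et al.~\cite{CKKL} obtain time $O(\log n)$ with $n$
processors, and time $O(\log\log n)$ with $n^{1+o(1)}$ processors. The smallest
published work bounds that we know for polylogarithmic time come from integer
sorting: $O(n\sqrt{\log n})$~\cite{AH,HS}, with a later improvement by a doubly
logarithmic factor~\cite{HH}. These results allow writes to data-dependent
addresses. Mitchell et al.~\cite{GPU} shuffle on GPUs by reading through a
pseudorandom bijection, which gives up exact uniformity. We know of no earlier
linear bound for exact shuffling or integer sorting in the gather model, at any
depth.

\paragraph{Time--memory trade-offs.}
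To replace a scatter by a gather, cell $v$ must find an index $i$ with $y_i=v$.
That is, it must invert a function which it can only evaluate.
Hellman~\cite{Hellman} treated this problem in cryptanalysis. He iterates the
function along chains and files each chain under its endpoint. To invert $v$, one
walks forward from $v$ to an endpoint and replays the chain filed there. We use
Oechslin's variant~\cite{Oechslin}, with a different hash function at each step.
As in the analysis of Fiat and Naor~\cite{FN}, the relevant parameter is the
collision probability of the function.

Filing the chains is itself a scatter, so this seems to gain nothing. Our main
observation is that it is a \emph{smaller} scatter, and that it only has to be
done approximately. Chains of constant length reduce approximate inversion to
instances of half the total size, with no loss in success probability. The
recursion therefore takes linear work and never performs a scatter.

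\section{The \textsc{GatherShuffle} algorithm}

The algorithm assigns a random cell to each item and lists the items in the order
of their cells. This is the classical dart-throwing method~\cite{RR,Hagerup},
except that the cells have to find the darts. They will find only some of them,
and we must ensure that this introduces no bias.

We need several standard routines. Appendix~\ref{app} gives versions of them
that do not scatter.

\begin{lemma}\label{lem:tools}
On arrays of length at most $m$, gather programs can do the following, using no
random bits of their own.
\begin{enumerate}
\item[(a)] Compute prefix sums for an associative constant-time operation, or
\emph{filter} an array (list its marked entries in order), with work $O(m)$ and
depth $O(\log m)$.
\item[(b)] Given a sorted array $A$ with values in $[k]$, compute the \emph{ranks}
$\#\{i:A[i]<x\}$ for $0\le x\le k$, or merge two such arrays, with work $O(m+k)$
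and depth $O(\log(m+k))$.
\item[(c)] Stably sort by nonnegative integer keys bounded by a fixed power of
$\log m$, with work $O(m)$ and depth $O(\log m)$.
\item[(d)] Sort by comparisons, with work $O(m\log m)$ and depth $O(\log m)$.
\item[(e)] Run $m$ loops that only read memory, each with a state of $O(1)$ words,
and collect their results. If loop $i$ takes $\tau_i\ge1$ steps and
$\tau=\max_i\tau_i$, the work is $O(\sum_i\tau_i)$ and the depth is
$O(\tau+\log m\log 2\tau)$.
\end{enumerate}
\end{lemma}

By a \emph{hash function} from $[U]$ to $[V]$, where $U$ and $V$ are powers of two,
we mean simple tabulation (see~\cite{PT}). The argument is cut into two halves,
each half indexes its own table of uniform elements of $[V]$, and the two entries
are combined by exclusive or. The values at any three distinct arguments are
independent and uniform: among two or three distinct arguments, one uses a table
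entry that the others do not. Drawing a hash function takes $O(\sqrt U)$ work and
$O(\sqrt U\log V)$ random bits. All hash functions are drawn independently.

\subsection{Approximate Inversion}

Let $n$ be a power of two, and let $y$ be an array of length $n$ with values in
$[8n]$. An index $i$ is \emph{unique} in $y$ if no other index has the value $y[i]$.
Put
\[
\kappa(y)=\frac1n\,\#\{(i,j): i\ne j,\ y[i]=y[j]\}.
\]
Two independent uniform indices have the same value with probability
$(1+\kappa(y))/n$.

Suppose that $n\ge128$, and let $r=n/128$. A \emph{bundle} is given by hash functions
\[
h_0,\dots,h_7:[8n]\to[n],\qquad h_8:[8n]\to[8r].
\]
It has $r$ \emph{chains}. Chain $a\in[r]$ visits eight positions and then has an
endpoint:
\[
p_1(a)=h_0(a),\qquad p_{t+1}(a)=h_t(y[p_t(a)])\quad(1\le t\le7),\qquad
e[a]=h_8(y[p_8(a)]).
\]
The array $e$ has length $r$ and values in $[8r]$, so it has the same form as $y$.
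The value that a chain sees at step $t$ determines its endpoint. Indeed, if we set
$F_8(v)=h_8(v)$ and $F_t(v)=F_{t+1}(y[h_t(v)])$ for $1\le t\le7$, then
\begin{equation}\label{eq:forward}
F_t(y[p_t(a)])=e[a].
\end{equation}
Each of $p_t(a)$, $e[a]$ and $F_t(v)$ can be evaluated with a constant number of reads.

\begin{algorithm}[ht]
\caption{Approximate inversion of an array $y:[n]\to[8n]$.}
\begin{algorithmic}[1]
\Procedure{Invert}{$y$}
\If{$n<128$}
  \State \Return for each $v\in[8n]$, the least $i$ with $y[i]=v$, or $\bot$ if none exists
\EndIf
\State Draw $64$ independent bundles
\State For each bundle, tabulate $e$ and compute $Z'\gets\textsc{Invert}(e)$
\ForAll{$v\in[8n]$}\Comment{A single pass.}
  \ForAll{bundles, and all $t\in\{1,\dots,8\}$}
    \State $a\gets Z'[F_t(v)]$
    \State If $a\ne\bot$ and $y[p_t(a)]=v$, then $p_t(a)$ is a candidate for $v$
  \EndFor
  \State $Z[v]\gets$ the first candidate for $v$, or $\bot$ if there is none
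\EndFor
\State \Return $Z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:invcost}
\textsc{Invert} is a gather program with work $O(n)$ and depth $O(\log n)$, and it
uses $O(n)$ random bits. Every entry $Z[v]$ of its output is either $\bot$ or an
index $i$ with $y[i]=v$.
\end{lemma}

\begin{proof}
Apart from recursion, a call makes $O(1)$ passes of length $O(n)$ and draws
$O(\sqrt n\log n)=O(n)$ bits. Its recursive calls have total size $64r=n/2$, so the
work and the number of bits are bounded by geometric series. All calls on one level
of the recursion have the same size, and we run them side by side in the same
passes. There are $O(\log n)$ levels. The last assertion holds because every
candidate is checked.
\end{proof}

\begin{lemma}\label{lem:invert}
If $\kappa(y)\le1$ and $i$ is unique in $y$, then $\PP(Z[y[i]]=i)\ge1/2$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n<128$ being clear. Consider first a single bundle.

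Say that two distinct chains $b,c$ \emph{meet at step $s\le8$} if $s$ is the first
step with $y[p_s(b)]=y[p_s(c)]$. Say that they \emph{meet at step $9$} if they have
not met earlier and $e[b]=e[c]$. By~\eqref{eq:forward}, two chains have the same
endpoint exactly when they meet at some step.

Step $s$ applies $h_{s-1}$ to arguments determined by $h_0,\dots,h_{s-2}$, and chains
that have not yet met supply different arguments. This gives the following fact.
\begin{quote}
$(*)$ Conditionally on $h_0,\dots,h_{s-2}$, up to three chains, no two of which have
met before step $s$, have independent uniform positions at step $s$ (endpoints, if
$s=9$).
\end{quote}
In particular, the conditional probability that two given chains meet at step $s$
is at most $\gamma_s$, where
\[
\gamma_1=\dots=\gamma_8=\frac2n,\qquad\gamma_9=\frac1{8r},\qquad
\sum_{s=1}^9\gamma_s=\frac1{4r}.
\]

Fix a chain $a$ and a step $t\le8$. Let $V$ be the event $p_t(a)=i$, which has
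probability $1/n$. Let $U$ be the event that $a$ is unique in $e$. We claim that, for
distinct chains $a,b,c$ and every $s$,
\begin{align}
\PP(V\text{, and $a,b$ meet at step $s$})&\le\gamma_s/n,\label{eq:ab}\\
\PP(V\cap U\text{, and $b,c$ meet at step $s$})&\le\gamma_s/n.\label{eq:bc}
\end{align}
If $s\ne t$, discard $U$ and condition on the hash functions used before step
$\max(s,t)$. The earlier of the two events is then decided, and $(*)$ bounds the
probability of the later one. This gives both inequalities.

Now let $s=t$. Since $i$ is unique, the event in~\eqref{eq:ab} requires two chains
that have not yet met both to land on $i$. This has probability at most $1/n^2$.
The event in~\eqref{eq:bc} requires that no two of $a,b,c$ have met before step
$t$. By $(*)$ for three chains, it has probability at most $(1/n)(2/n)$. The claim
follows.

Summing~\eqref{eq:ab} over $b$ and $s$ gives $\PP(V\setminus U)\le1/(4n)$. On $U$, no
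pair counted by $\kappa(e)$ involves $a$. Summing~\eqref{eq:bc} over $b$, $c$ and $s$
therefore gives
\[
\PP\bigl(V\cap U\cap\{\kappa(e)>1\}\bigr)\le\E\bigl[\kappa(e)\mathbf1_{V\cap U}\bigr]
\le\frac1r\cdot r^2\cdot\frac1{4rn}=\frac1{4n}.
\]
So the event $E_{a,t}=V\cap U\cap\{\kappa(e)\le1\}$ has probability at least $1/(2n)$.

There are $8r=n/16$ events $E_{a,t}$. Two of them with the same $t$ are disjoint,
because two chains at the same position at the same step share their endpoint. Two
of them with different $t$ intersect with probability at most $1/n^2$, by $(*)$ at
the later step. Bonferroni's inequality yields
\[
\PP\Bigl(\bigcup_{a,t}E_{a,t}\Bigr)\ge\frac1{32}-\frac12\cdot\frac1{16^2}=\frac{15}{512}.
\]

Fix hash functions for which some $E_{a,t}$ occurs. Then $a$ is unique in $e$ and
$\kappa(e)\le1$. The recursive call uses fresh random bits, so by induction
$Z'[e[a]]=a$ with probability at least $1/2$. In that case \eqref{eq:forward} shows
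that $i$ is a candidate for $y[i]$, and no other index can be one.

Each bundle thus recovers $i$ with probability at least $15/1024$, independently
of the others. All $64$ fail with probability at most $\exp(-15/16)<1/2$.
\end{proof}

\subsection{Correctness}

If we applied \textsc{Invert} directly to the darts, the set of recovered darts
would depend on where they landed. We prevent this by hiding the cells behind a
uniformly random function $G$.

\begin{algorithm}[ht]
\caption{Shuffling an array $T$ of any length $n\ge1$.}
\begin{algorithmic}[1]
\Procedure{GatherShuffle}{$T$}
\State $N\gets$ the least power of two that is at least $8n$
\Repeat
  \State Draw arrays $x:[N]\to[8N]$ and $G:[8N]\to[8N]$ with independent uniform entries
  \State Tabulate $y[i]=G[x[i]]$, and compute $Z\gets\textsc{Invert}(y)$
  \State Mark the set $I=\{i\in[N]:Z[y[i]]=i\}$
\Until{$|I|\ge n$}
\State Compute $\rho[i]=\#\{j\in I:j<i\}$ by prefix sums
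\ForAll{$v\in[8N]$}
  \State $i\gets Z[G[v]]$
  \State $C[v]\gets\rho[i]$ if $i\ne\bot$, $x[i]=v$ and $\rho[i]<n$; otherwise $C[v]\gets\bot$
\EndFor
\State $\pi\gets$ the entries of $C$ other than $\bot$, in order
\State \Return $T[\pi[0]],\dots,T[\pi[n-1]]$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:uniform}
The array $\pi$ is a uniformly distributed permutation of $[n]$.
\end{lemma}

\begin{proof}
The attempts are independent, so consider one attempt conditioned on $|I|\ge n$.
Let $i_0<\dots<i_{n-1}$ be the first $n$ elements of $I$, and put $X_k=x[i_k]$. Distinct
elements of $I$ have distinct values in $y$, so the $X_k$ are distinct. We have
$C[X_k]=k$ for each $k$. All other entries of $C$ are $\bot$, since every index that
occurs in $Z$ belongs to $I$. Hence $\pi$ lists $[n]$ in increasing order of $X_k$.

Let $\sigma$ be a permutation of $[8N]$. The map
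\[
(x,G)\longmapsto(\sigma\circ x,\ G\circ\sigma^{-1})
\]
preserves the distribution of $(x,G)$ and leaves $y$ unchanged. If the random bits of
\textsc{Invert} are held fixed, it also leaves $I$ unchanged, and it replaces each
$X_k$ by $\sigma(X_k)$. The conditional law of $(X_0,\dots,X_{n-1})$ is therefore
invariant under every $\sigma$. These permutations act transitively on $n$-tuples of
distinct cells, so the tuple is uniform, and so is its relative order.
\end{proof}

\subsection{Average cost of \textsc{GatherShuffle}}

\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
Uniformity is Lemma~\ref{lem:uniform}. By Lemmas~\ref{lem:tools}
and~\ref{lem:invcost}, an attempt takes work $O(n)$ and depth $O(\log n)$, as do the
steps after the loop. It remains to count the attempts.

For $i\ne j$, the equality $y[i]=y[j]$ requires a collision in $x$ or in $G$, so it has
probability at most $1/(4N)$. Thus a given index fails to be unique with
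probability at most $1/4$. Also $\E\kappa(y)\le1/4$, so $\PP(\kappa(y)>1)\le1/4$. By
Lemma~\ref{lem:invert}, each index belongs to $I$ with probability at least $1/4$.
Consequently
\[
N/4\le\E|I|\le N/8+N\,\PP(|I|\ge N/8).
\]
Since $N/8\ge n$, an attempt succeeds with probability at least $1/8$.
\end{proof}

\section{GatherSort}

\paragraph{Rationale.}
\textsc{GatherShuffle} can discard the darts that it fails to recover. A sorting
algorithm has to recover every record, and its keys may be heavily repeated,
which Lemma~\ref{lem:invert} does not allow.

We deal with repetitions as Rajasekaran and Reif~\cite{RR} do. A sample estimates
the frequency of each key, the key receives an area of corresponding size, and each
record picks a cell in its area. Records that \textsc{Invert} misses are tried again.
As they become scarce we can afford more trials for each, an acceleration familiar
from concurrent-write algorithms~\cite{MV}.

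\paragraph{Description.}
Pad the input so that $n$ is a power of two, and filter out the padding at the end.
We assume that $n$ exceeds a suitable constant, since otherwise
Lemma~\ref{lem:tools}(d) suffices. Let $\ell$ be the power of two with
$\log_2n\le\ell<2\log_2n$, and put $k=n/\ell^3$.

It is enough to sort by the key modulo $k$. A stable sort by the quotient, which is
bounded by a power of $\log n$, then completes the task by
Lemma~\ref{lem:tools}(c). So assume that the keys lie in $[k]$. The parameters $n$,
$\ell$ and $k$ stay fixed in the recursion below.

Given $m$ records with keys $x_0,\dots,x_{m-1}$, \textsc{GatherSort} uses
Lemma~\ref{lem:tools}(d) if $m\le n/\ell$. Otherwise it proceeds as follows.
\begin{enumerate}
\item \emph{Sample.} Cut the array into blocks of length $\ell$, completing the last
with blanks. Choose one uniform position in each block, independently. Sort the
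chosen records by Lemma~\ref{lem:tools}(d). From the ranks, obtain the number $s_x$
of chosen records with key $x$, for every $x\in[k]$.

\item \emph{Allocate.} Give key $x$ an interval of $b_x=128\ell(s_x+\ell)$ cells, starting
at $o_x=\sum_{x'<x}b_{x'}$. The total length is at most $128(m+\ell+n/\ell)\le384m$.
Let $N$ be the least power of two that is at least $384m$.

\item \emph{Invert.} Put $\delta=\lceil\sqrt{n/m}\,\rceil$ and run $8\delta$ independent
trials side by side. Trial $j$ draws a hash function $g_j:[N]\to[N]$, tabulates
\[
y_j[i]=\begin{cases}o_{x_i}+(g_j(i)\bmod b_{x_i})&\text{if }i<m,\\
N+i&\text{if }m\le i<N,\end{cases}
\]
and computes $Z_j=\textsc{Invert}(y_j)$. The trial \emph{catches} record $i$ if
$Z_j[y_j[i]]=i$. Find for each record the first trial, if any, that catches it.

\item \emph{Collect.} Make an array indexed by the pairs $(v,j)$, $v\in[N]$, in
lexicographic order. Entry $(v,j)$ holds record $i=Z_j[v]$ if $i\ne\bot$ and $j$ is
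the first trial that catches $i$. Filter out the other entries.

\item \emph{Finish.} Extract the uncaught records by a filter, sort them
recursively, and merge them with the list from step~4.
\end{enumerate}

\subsection{Correctness}

If $Z_j[v]=i\ne\bot$ with $v<N$, then $y_j[i]=v$. So $i$ is a real record, it is caught by
trial $j$, and $v$ lies in the interval of its key. Step~4 therefore lists every
caught record exactly once. The intervals are in key order, so this list is sorted.
By induction, the output is correct whenever the recursion ends, whatever the
random choices. The next lemma shows that it ends with probability one.

\begin{lemma}\label{lem:progress}
With probability at least $1/2$, a call with $m>n/\ell$ leaves at most $2^{-\delta}m$
records uncaught.
\end{lemma}

\begin{proof}
Let $m_x$ be the number of records with key $x$. If $m_x\le16\ell^2$, then always
$b_x\ge8m_x$. Otherwise $s_x$ is a sum of independent indicators with mean
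$m_x/\ell>16\ell$, and Chernoff's bound gives
\[
\PP\bigl(s_x<m_x/(2\ell)\bigr)\le\exp(-2\ell)\le n^{-2}.
\]
So, except with probability $1/n$, we have $b_x\ge8m_x$ for every $x$.

Fix such a sample, and consider one trial. Since $b_x\le N$, a uniform element of
$[N]$ has any given residue modulo $b_x$ with probability at most $2/b_x$. Two records
with key $x$ thus collide with probability at most $2/b_x$, and there are no other
collisions. Each index therefore collides with at most $1/4$ others on average.
It follows that a given record is unique, and $\kappa(y_j)\le1$, with joint
probability at least $1/2$. By Lemma~\ref{lem:invert}, the trial catches it with
probability at least $1/4$.

The trials are independent given the sample, so the expected fraction of uncaught
records is at most
\[
(3/4)^{8\delta}+1/n\le2\cdot8^{-\delta}\le4^{-\delta}.
\]
Here we used $(3/4)^8<1/8$, and $1/n\le8^{-\delta}$, which holds for large $n$ because
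$\delta\le\sqrt\ell+1$. By Markov's inequality, the fraction exceeds $2^{-\delta}$ with
probability at most $2^{-\delta}\le1/2$.
\end{proof}

\subsection{Average cost}

\begin{proof}[Proof of Theorem~\ref{thm:sort}]
Consider a call with $m>n/\ell$, without its recursive call. The sample has size
$O(m/\ell)$, so sorting it takes work $O(m)$. Ranks, allocation and merging take work
$O(m+k)=O(m)$. Steps~3 and~4 take work $O(m\delta)=O(\sqrt{mn})$, where the first
successful trials are found in $8\delta$ passes of length $m$. The depth is
$O(\log n+\delta)=O(\log n)$. By Lemma~\ref{lem:invcost}, the number of random bits
is also $O(\sqrt{mn})$.

Say that a call is \emph{good} if the event of Lemma~\ref{lem:progress} occurs.
Whatever has happened before, the expected number of calls up to and including
the next good one is at most two. After $j$ good calls we have $m\le n2^{-j}$. So the
expected work and the expected number of bits are
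\[
O\Bigl(\sum_{j\ge0}n2^{-j/2}\Bigr)=O(n).
\]
A good call raises the ratio $a=n/m$ to at least $a2^{\sqrt a}$. Once $a$ exceeds a
constant, two good calls raise it above $2^a$. Hence $O(\log^*n)$ good calls bring
$m$ down to $n/\ell$, and the expected depth is $O(\log n\log^*n)$. The last call
takes work $O(n)$ and depth $O(\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scatter}]
Sort the pairs by $y_i$. Compute prefix sums of the $v_i$, restarting at every change
of key; these are ordinary prefix sums for an associative operation on (flag, value)
pairs. From the ranks, each $x\in[n]$ learns whether its run is empty and where it
ends. It takes the identity in the first case, and reads the last sum of its run in
the second.
\end{proof}

\subsection{Average number of random bits}

\textsc{GatherShuffle} uses $O(n\log n)$ random bits, with a large constant.
\textsc{GatherSort} uses only $O(n)$, which lets us match the $n\log_2n+O(n)$ bits of
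\textsc{MergeShuffle}. We group the Fisher--Yates steps by target, as
in~\cite{BFGS}, and trace each output item back to its origin.

\begin{proof}[Proof of Theorem~\ref{thm:fy}]
\emph{Drawing the targets.} We use Lumbroso's method~\cite{Lumbroso}. Let
$d=\lceil\log_2(i+1)\rceil$, set $s=2^d$, and draw $u$ uniformly from $[s]$. If $u\le i$,
return $H_i=u$. Otherwise subtract $i+1$ from both $u$ and $s$, repeat
$(u,s)\gets(2u+\text{a random bit},\,2s)$ until $s>i$, and test again.

The value $u$ remains uniform on $[s]$, so $H_i$ is uniform. After $d+j$ bits, at most
$i$ of the $2^{d+j}$ possible bit strings are undecided. So more than $j$ extra bits
are needed with probability less than $2^{-j}$. Over all $i$, this takes
$\log_2n!+O(n)$ bits and $O(n)$ steps on average, and the longest loop has expected
length $O(\log n)$.

\emph{Finding the preceding exchanges.} Sort the indices $i$ by $H_i$, and compute the
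ranks. By scanning the groups with keys $H_i$ and $i$, each index $i$ finds
\[
a(i)=\min\{j>i:H_j=H_i\},\qquad b(i)=\min\{j>i:H_j=i\},
\]
either of which may be undefined. Let $\nu_c$ be the size of the group with key $c$.
The scans take $O(n+\sum_c\nu_c^2)$ steps in total, and
\[
\E\sum_c\nu_c^2=n+2\sum_{i<j}\frac1{j+1}\le3n.
\]
Each $\nu_c$ is a sum of independent indicators with mean at most $1+\ln n$. By
Chernoff's bound, the longest scan has expected length $O(\log n)$.

\emph{Tracing the items.} The steps of Fisher--Yates run in decreasing order. The
final item in cell $i$ is the one in cell $H_i$ just before step $i$. If $a(i)$ is
undefined, this is the original $T[H_i]$. Otherwise it is the item in cell $a(i)$
just before step $a(i)$. In turn, the item in cell $j$ just before step $j$ is the
original $T[j]$ if $b(j)$ is undefined, and otherwise it is the item in cell $b(j)$
just before step $b(j)$. So output $i$ follows the path
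\[
a(i),\quad b(a(i)),\quad b(b(a(i))),\quad\dots
\]
to its last defined term $j$, and reads $T[j]$.

Different outputs trace different items, so these paths are disjoint and have total
length at most $n$. Read backwards, a path is a strictly decreasing sequence of
iterates of $j\mapsto H_j$. From any fixed start, each such step uses a new variable
$H_j$, and at least halves $j$ with probability at least $1/2$. By Chernoff's bound
and a union bound, the longest path has expected length $O(\log n)$.

We run the three families of loops by Lemma~\ref{lem:tools}(e). Their expected work
is $O(n)$, and by Jensen's inequality their expected depth is $O(\log n\log\log n)$.
Adding the costs in Theorem~\ref{thm:sort} completes the proof.
\end{proof}

\section{Comparison}

Table~\ref{tab} compares asymptotic costs. We have run no simulations. The constants
in \textsc{Invert} were chosen to keep the proof short, and we do not claim that the
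algorithms compete with \textsc{MergeShuffle} in practice. Unlike it, they also need
linear auxiliary space.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Expected work & Writes\\
\midrule
Fisher--Yates~\cite{Durstenfeld} & $O(n)$ & scattered, one processor\\
Parallel Fisher--Yates~\cite{Shun} & $O(n)$ & scattered, concurrent\\
Sorting random keys~\cite{AH,HS} & $O(n\sqrt{\log n})$ & scattered, exclusive\\
\textsc{MergeShuffle}~\cite{BBHL} & $O(n\log n)$ & mostly sequential\\
Theorems~\ref{thm:shuffle} and~\ref{thm:fy} & $O(n)$ & append-only\\
\bottomrule
\end{tabular}
\caption{Work and write patterns of some shuffles.\label{tab}}
\end{table}

The reads cannot be fixed in advance as well, at least if items are only ever
copied. If each of $W$ entries copies its item from one of $c$ predetermined places,
then at most $c^W$ permutations can result, so $W\ge\log_c n!$.

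Three questions remain. We do not know whether linear work is possible in the
gather model for \emph{stable} sorting, or for deterministic sorting. Our passes also
use concurrent reads, so they do not settle whether a shuffle can take linear work
and polylogarithmic time when both reads and writes are exclusive.

\begin{thebibliography}{99}\small
\bibitem{AH} S.~Albers and T.~Hagerup. Improved parallel integer sorting without
concurrent writing. \emph{Information and Computation} 136, 1997.
\bibitem{BBHL} A.~Bacher, O.~Bodini, A.~Hollender and J.~Lumbroso. MergeShuffle: a very
fast, parallel random permutation algorithm. arXiv:1508.03167, 2015.
\bibitem{BFGS} G.~E. Blelloch, J.~T. Fineman, Y.~Gu and Y.~Sun. Optimal parallel
algorithms in the binary-forking model. \emph{SPAA}, 2020.
\bibitem{Cole} R.~Cole. Parallel merge sort. \emph{SIAM J. Comput.} 17, 1988.
\bibitem{CKKL} A.~Czumaj, P.~Kanarek, M.~Kuty{\l}owski and K.~Lory\'s. Fast generation of
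random permutations via networks simulation. \emph{Algorithmica} 21, 1998.
\bibitem{Durstenfeld} R.~Durstenfeld. Algorithm 235: random permutation.
\emph{Comm. ACM} 7, 1964.
\bibitem{DR} P.~W. Dymond and W.~L. Ruzzo. Parallel RAMs with owned global memory and
deterministic context-free language recognition. \emph{J. ACM} 47, 2000.
\bibitem{FN} A.~Fiat and M.~Naor. Rigorous time/space trade-offs for inverting
functions. \emph{SIAM J. Comput.} 29, 1999.
\bibitem{GS} M.~T. Goodrich and V.~Sridhar. Raiders of the lost log: synchronous
parallel in-place models and algorithms. arXiv:2606.15969, 2026.
\bibitem{Hagerup} T.~Hagerup. Fast parallel generation of random permutations.
\emph{ICALP}, 1991.
\bibitem{HH} Y.~Han and X.~He. More efficient parallel integer sorting.
\emph{FAW-AAIM}, 2012.
\bibitem{HS} Y.~Han and X.~Shen. Parallel integer sorting is more efficient than
parallel comparison sorting on exclusive write PRAMs. \emph{SIAM J. Comput.} 31, 2002.
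\bibitem{Hellman} M.~E. Hellman. A cryptanalytic time--memory trade-off.
\emph{IEEE Trans. Inform. Theory} 26, 1980.
\bibitem{HM} C.~Hutton and A.~Melrod. Encoding schemes for parallel in-place
algorithms. arXiv:2503.06999, 2025.
\bibitem{LDD} D.~C. Lin, P.~W. Dymond and X.~Deng. Parallel merge sort on
concurrent-read owner-write PRAM. \emph{Euro-Par}, 1997.
\bibitem{Lumbroso} J.~Lumbroso. Optimal discrete uniform generation from coin flips,
and applications. arXiv:1304.1916, 2013.
\bibitem{MV} Y.~Matias and U.~Vishkin. Converting high probability into
nearly-constant time, with applications to parallel hashing. \emph{STOC}, 1991.
\bibitem{GPU} R.~Mitchell, D.~Stokes, E.~Frank and G.~Holmes. Bandwidth-optimal random
shuffling for GPUs. arXiv:2106.06161, 2021.
\bibitem{Oechslin} P.~Oechslin. Making a faster cryptanalytic time--memory trade-off.
\emph{CRYPTO}, 2003.
\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup. The power of simple tabulation hashing.
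\emph{J. ACM} 59, 2012.
\bibitem{RR} S.~Rajasekaran and J.~H. Reif. Optimal and sublogarithmic time randomized
parallel sorting algorithms. \emph{SIAM J. Comput.} 18, 1989.
\bibitem{Rao} C.~R. Rao. Generation of random permutations of given number of elements
using random sampling numbers. \emph{Sankhy\=a A} 23, 1961.
\bibitem{Sandelius} M.~Sandelius. A simple randomization procedure.
\emph{J. Roy. Statist. Soc. B} 24, 1962.
\bibitem{Shun} J.~Shun, Y.~Gu, G.~E. Blelloch, J.~T. Fineman and P.~B. Gibbons. Sequential
random permutation, list contraction and tree contraction are highly parallel.
\emph{SODA}, 2015.
\bibitem{Wadler} P.~Wadler. A new array operation. \emph{Graph Reduction}, LNCS 279, 1987.
\end{thebibliography}

\appendix
\section{The basic routines as gather programs}\label{app}

This appendix proves Lemma~\ref{lem:tools}. The routines are classical, and the
only point is to check that they need no scatter.

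\subsection{Prefix sums, ranks, filtering and merging}

For prefix sums, tabulate the sums of adjacent pairs and recurse. Each answer is
then obtained from one recursive answer and at most one input entry.

For ranks, let $M=2^h$ be the least power of two that is at least $\max(m,k)$, and
pad $A$ to length $M$ with the value $M$. For $0\le j\le h$, define
\[
A_j[i]=\lfloor A[2^ji]/2^j\rfloor\quad(i<M/2^j),\qquad
R_j[x]=\#\{i:A_j[i]<x\}\quad(0\le x\le M/2^j).
\]
We want $R_0$, and $R_h$ is immediate. One prefix sum over the concatenation of all
the $A_j$ lets us count the even entries in any interval of any $A_j$.

Suppose that $R_{j+1}$ is known. Then $q=R_{j+1}[x]$ is the number of even indices $i$
with $A_j[i]<2x$. If $q=0$, then $R_j[2x]=0$. Otherwise $R_j[2x]$ equals $2q$ if
$A_j[2q-1]<2x$, and $2q-1$ if not. Next, $R_j[2x+1]$ is $R_j[2x]$ plus the number of even
entries of $A_j$ at indices in $[R_j[2x],R_j[2x+2])$. Level $j$ thus takes $O(1)$ passes of
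length $O(M/2^j)$.

To filter, let $P$ be the inclusive prefix sums of the marks. The $x$-th marked entry
has index $\#\{i:P[i]<x\}$, which is a rank.

To merge $A$ and $B$, use the ranks of $B$ to tabulate the increasing array
$P[i]=i+\#\{j:B[j]<A[i]\}$, and compute its ranks. Output position $q$ reads
$a=\#\{i:P[i]<q\}$. It takes $A[a]$ if $a<|A|$ and $P[a]=q$, and $B[q-a]$ otherwise. This
proves (a) and (b).

\subsection{Stable sorting of small keys}

We may assume that $m$ is a large power of two. Let $R$ be the largest power of two
not exceeding $\sqrt{\log_2m}$. The keys have $O(1)$ digits in base $R$, so it suffices to
sort stably by one digit.

Cut the array into blocks of $R$ records. Pack the digits of each block into a word
of $R\log_2R\le\frac12\log_2m$ bits, using $R$ passes of length $m/R$. For every possible
packed word and every digit, tabulate the number of occurrences of the digit and
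the position of each occurrence. This takes $O(R)$ passes of length $O(R^2\sqrt m)$.

List the $m$ counts in order of (digit, block), and compute their prefix sums and the
ranks of these sums. Each output position then knows its digit, its block, and which
occurrence in that block it must read. This proves (c).

\subsection{Comparison sorting}

This is Cole's merge sort~\cite{Cole}; an owner-write version appears in~\cite{LDD}.
Assume that $m$ is a power of two, make the keys distinct by appending their
indices, and place them at the leaves of a complete binary tree.

For a leaf $v$, let $S_{v,0}$ be its key. For a node $v$ of height $h\ge1$ with children
$u,u'$, define sorted lists of length $2^j$ as follows.
\begin{itemize}
\item For $1\le j\le h$, $L_{v,j}$ is the merge of $S_{u,j-1}$ and $S_{u',j-1}$.
\item For $0\le j\le h$, $S_{v,j}$ consists of every $2^{j^*-j}$-th element of $L_{v,j^*}$,
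where $j^*=\min(j+2,h)$. It is read directly from that list.
\end{itemize}
By induction, $L_{v,h}$ contains all the keys below $v$.

Let $\rk_S(x)$ count the elements of $S$ that are at most $x$. We claim that, for all
$x$ and $0\le j<h$,
\begin{equation}\label{eq:cole}
|\rk_{S_{v,j+1}}(x)-2\rk_{S_{v,j}}(x)|\le4.
\end{equation}
If $j+2\ge h$, both lists are regular samples of $L_{v,h}$, and the difference is at most
$1$. Otherwise they consist of every fourth element of $L_{v,j+3}$ and $L_{v,j+2}$. By
induction on the two children, the corresponding difference for these lists is at most
$8$. Division by four and rounding leave a difference of at most $8/4+2=4$.

With $L_{v,j}$ we store $\alpha_j(t)$, the number of its first $t$ elements that come from
the left child. Apply~\eqref{eq:cole} to both children, taking for $x$ the $t$-th element
of $L_{v,j}$, or $-\infty$ if $t=0$. This gives a position $t'$ with $|t'-2t|\le8$ and
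$|\alpha_{j+1}(t')-2\alpha_j(t)|\le4$. Since $\alpha_{j+1}$ changes by at most one per
position, both $\alpha_{j+1}(2t)$ and $\alpha_{j+1}(2t+1)$ lie within $13$ of $2\alpha_j(t)$.

A proposed value is checked by two comparisons across the proposed cut, and the
correct value identifies the element at that position. So each entry of $L_{v,j+1}$
takes constant time. The lists $L_{v,1}$ are computed directly.

Compute $L_{v,j}$ in pass $j+2h$, so that everything it reads comes from earlier passes.
In pass $s$, the lists at height $h$ have total length $m2^{s-3h}\le m$. These lengths
decrease geometrically with $h$, so the lists fit in one array of length $O(m)$. There
are at most $3\log_2m$ passes. This proves (d).

\subsection{Loops of unequal lengths}

In phase $j=0,1,\dots$, advance the unfinished loops by $2^j$ steps, with one pass per
step, and then filter out those that have finished. A loop takes part in phase $j$
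only if $\tau_i\ge2^j$, so the work is $O(\sum_i\tau_i)$. There are $O(\log2\tau)$ phases,
which gives the stated depth.

To collect the results, go through the phases backwards. A loop that survived a
filter knows its new index from the prefix sums, and reads its result there. This
proves (e). \qed

\end{document}
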